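# How Many Features Does Localization Need? Matching Bounds for Every Object

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random data features the best possible method needs in order to localize a known object. There is a simple lower bound: localization is hard when many different views of the object nearly fill one common region, which we call an envelope. We prove that this is the only obstruction. For every family of views of VC-dimension $d$ in a bounded image, including the perspective views of any semi-algebraic 3D object, the envelope bound gives the optimal number of features, up to absolute constant factors in that number and in the precision $\epsilon$. This holds whenever the permitted failure probability is at most $e^{-d}/\log^*(1/\epsilon)$, and both parts of this restriction are needed. When the views are the images of one shape under a group of affine maps, any smallest consistent hypothesis is optimal in the same sense. Under rigid motions, every consistent hypothesis is.

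## Introduction

A known object appears in an unknown pose, and data features are drawn at random from a neighbourhood of its contours. How many features are needed to find the pose? In (Lindenbaum and Ben-David 94) this is posed as a question about the task rather than about an algorithm. It is shown there that the perspective views of a semi-algebraic object of degree $(k,m)$ have VC-dimension $d=O(\log km)$. Hence $O\big((d\log\frac1\epsilon+\log\frac1\delta)/\epsilon\big)$ features give precision $\epsilon$ with confidence $1-\delta$.

That bound is the same for all objects of a given degree. It does not say which objects need so many features, or whether a careful method could beat an arbitrary consistent one. We answer both questions object by object.

Our main result, theorem 2, expresses the optimal number of features through a packing problem: how many distinct views fit inside a set that is only slightly larger than each of them? Such a packing is easily seen to make localization hard. The substance of the theorem is the converse, that whenever localization is hard, such a packing exists. Theorem 3 shows that for a transformation group no method is substantially better than returning a smallest consistent view. Theorem 4 shows that the restriction on the confidence cannot be dropped.

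Upper and lower bounds for recognition were studied in (Lindenbaum 95), and (Ben-David and Lindenbaum 93) examined how close the VC bounds come to the truth under the uniform distribution. The optimal PAC bound of (Hanneke 16) does not apply here, since features are positive examples only. Indeed, we give a fixed 3D object for which every method needs the factor $\log\frac1\epsilon$.

In statistical terms, we seek the minimax rate of a family of uniform distributions. Local metric entropy bounds such rates from above (Le Cam 73; Birgé 83), and VC-type models admit general upper bounds with logarithmic factors (Baraud et al. 17; Compton and Li 26). Matching lower bounds are known when the Kullback–Leibler divergence is comparable to the squared metric (Yang and Barron 99; Jia et al. 23). Between distinct views of equal area that divergence is infinite, and metric entropy can give the wrong answer.

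For translations, optimal estimators go back to (Pitman 39); see also (Gupta et al. 23). These constructions do not reveal the rate. The closest work on the rate is (Compton and Valiant 25). It shows that the two-point lower bound is attained, up to logarithms, for unimodal densities on the line, and can fail badly for uniform densities with gaps. To our knowledge, no matching bounds were known for general VC families of sets.

We first collect two consequences of a finite VC-dimension and describe the model. We then prove the main theorem, and finally treat transformation groups and sharpness.

## Two Consequences of a Finite VC-Dimension

Throughout, $X$ is a non-atomic $\sigma$-finite measure space, such as the image plane. Its measure $|\cdot|$ is called area, and $\mu$ denotes a constant multiple of area, called mass. The letters $c,C,C'$ denote positive absolute constants, except that $c$ also names the midpoint of an interval $[a,b]$.

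**Definition 1:** The *traces* of a family $\mathcal V$ on a finite set $S$ are the sets $V\cap S$ with $V\in\mathcal V$. The *VC-dimension* of $\mathcal V$ is the largest size of a set all of whose subsets are traces.

**Theorem 1** [(Sauer 72), (Haussler 95)] *Let $\mathcal V$ have VC-dimension at most $d$.*

- *It has at most $\sum_{i\le d}\binom Ni$ traces on $N$ points.*
- *For every probability measure $P$ and $0<\gamma\le1$, there are at most $e(d+1)(2e/\gamma)^d$ members such that every $V\in\mathcal V$ satisfies $P(V\triangle V')\le\gamma$ for one of them, $V'$.*

From now on $\mathcal V$ has VC-dimension at most $d$, where $d\ge1$, and
$$g(a)=d\ln(e+a/d).$$
This function is concave and increasing. It satisfies $g\ge d$, and $g(\kappa a)\le g(a)+d\ln\kappa$ for $\kappa\ge1$.

For a finite collection $\mathcal F$ of sets, let $\operatorname{miss}\mathcal F$ be the probability that a Poisson process of intensity $\mu$ leaves some member of $\mathcal F$ empty. For an infinite collection, take the supremum over finite subcollections.

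**Lemma 1** *Let $F$ be a set of finite mass $a$.*

*(a) There are at most $e^{4g(a)}$ members of $\mathcal V$, called representatives on $F$, such that every $W\in\mathcal V$ has a representative $W'$ with $\mu(F\cap(W\triangle W'))\le d$.*

*(b) For every $u$, $\ \operatorname{miss}\{F\setminus W: W\in\mathcal V,\ \mu(F\setminus W)\ge u\}\le e^{2g(a)-u}$.*

**Proof:** (a) If $a\le d$, one representative suffices. Otherwise apply theorem 1 to the normalized measure on $F$, with $\gamma=d/a$.

(b) Let $S,S'$ be independent Poisson processes of intensity $\mu$ on $F$. If $S$ misses one of the sets, choose such a set $H$. Then $S'\cap H$ is a trace of $\{F\setminus W\}$ on $S\cup S'$, and $\mathbb E[2^{\#(S'\cap H)}\mid S]=e^{\mu(H)}\ge e^u$. So $e^u$ times the probability of a miss is at most
$$\mathbb E\sum_{\text{traces }\tau}2^{\#\tau}\,\mathbf 1[\tau\subset S'].$$
Given $S\cup S'$, each point belongs to $S'$ independently with probability $1/2$. The expression therefore equals the expected number of traces, which is at most $\sum_{i\le d}(2a)^i/i!\le e^d(1+2a/d)^d\le e^{2g(a)}$. $\square$

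Part (b) is a form of the double sample argument of (Vapnik and Chervonenkis 71). As in (Simon 15), we shall apply it inside small fixed regions.

We also use the standard variational inequality for relative entropy, due to Donsker and Varadhan. Let $A,Y,Z$ be finitely valued random variables, and let $I$ denote mutual information. Then
$$\mathbb E[e^{\phi(\alpha,Y,Z)}\mid Z]\le2\ \text{ for every fixed }\alpha\quad\Longrightarrow\quad \mathbb E\,\phi(A,Y,Z)\le I(A;Y\mid Z)+\ln2. \tag{1}$$

## Localization and Envelopes

### Views and features

The members of $\mathcal V$ are called *views* and have finite positive area. In (Lindenbaum and Ben-David 94), a view is the $\Delta$-neighbourhood of the projected contours of the object in one pose. Features are drawn independently and uniformly from the true view. A view is *consistent* if it contains all the features. A *method* is any rule, possibly randomized, that maps the features to a view.

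We call $\mathcal V$ *framed* if all views lie in one set of finite area and their areas are bounded away from zero.

### The error of a hypothesis

Put
$$E(V,W)=\frac{|V\setminus W|}{|V|},\qquad \rho(V,W)=\max\{E(V,W),E(W,V)\}=1-\frac{|V\cap W|}{\max(|V|,|W|)}.$$
The first quantity is the error measure of (Lindenbaum and Ben-David 94). We use the symmetric version $\rho$, so that oversized hypotheses are not rewarded. It is the total variation distance between the two uniform distributions, and it equals $E$ when the areas agree.

Let $0<\epsilon<1$ and $0<\delta\le1/5$. Define $N^*(\epsilon,\delta)$ as the least number of features with which some method, for every true view $V$, returns a view $W$ with $\rho(V,W)\le\epsilon$ with probability at least $1-\delta$.

### Envelopes

**Definition 2:** Let $0<r,\eta\le1/2$. A set $U$ of finite positive area is an *$(r,\eta)$-envelope* of $V$ if $E(U,V)\le r$ and $E(V,U)\le\eta$. The *envelope bound* is
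$$B(\epsilon,\lambda)=\sup\ \min\Big\{\frac{\ln M}{r},\ \frac{\lambda}{\eta}\Big\}.$$
The supremum is over all $r,\eta$ and all choices of $M$ views, at pairwise distances greater than $\epsilon$, that have a common $(r,\eta)$-envelope.

Thus $r$ is the fraction of the envelope that a view may leave unused, and $\eta$ is the fraction of the view that may stick out. For $\Lambda\ge\lambda$ we have $B(\epsilon,\Lambda)\le(\Lambda/\lambda)B(\epsilon,\lambda)$. Taking $U=V\cap W$ and $r\to0$ recovers the two-point bound:
$$\epsilon<\rho(V,W)\le\tfrac12\quad\Longrightarrow\quad B(\epsilon,\lambda)\ge\lambda/\rho(V,W). \tag{2}$$

The lower bound is a counting argument of the familiar Fano type.

**Lemma 2** $\ N^*(\epsilon,\delta)\ge\frac14B(2\epsilon,\ln\frac1\delta)$.

**Proof:** Take $M\ge2$ views $V_i$ at pairwise distances greater than $2\epsilon$, with a common envelope $U$. Consider a method using $N\le\frac14\min\{\frac{\ln M}r,\frac{\ln(1/\delta)}\eta\}$ features. If it is run on uniform points of $U$, then for some $i$ its output is within $\epsilon$ of $V_i$ with probability at most $1/M$.

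Let this $V_i$ be the true view, and recall that $1-x\ge4^{-x}$ on $[0,\frac12]$. All features fall in $U$ with probability at least $(1-\eta)^N\ge\delta^{0.35}$. Given this event, their joint density relative to uniform points of $U$ is at most $(1-r)^{-N}\le M^{0.35}$. So the method fails with probability at least $\delta^{0.35}(1-M^{-0.65})\ge0.36\,\delta^{0.35}>\delta$. $\square$

**Example:** Cut a ring into $q$ equal sectors, and let the poses be the $q$ rotations that permute them. The first object is the ring with one sector removed. The second has, in addition, a tab of the same area outside the gap, and its $q$ possible tabs are disjoint.

Both families have VC-dimension 1 and consist of $q$ equidistant views, at distance about $1/q$. Take $\epsilon=1/(3q)$. The ring is an envelope for the first family, so at least $\frac14q\ln q$ features are needed. For the second, one feature on the tab reveals the pose, so $\lceil q\ln\frac1\delta\rceil$ features suffice. Neither VC-dimension nor metric entropy sees this difference.

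**Example:** Consider a fixed 3D wire object made of three coplanar circles. Two are centred at the origin, with radii 9 and 11. The third is centred at $(\frac12,0)$, with radius 10. View it head-on, from the distance at which $\Delta$ corresponds to $w=\frac34-h$ model units, where $h$ is small.

Each of the two bands between the circles has width $\frac32-\Theta(\theta^2)$ at angle $\theta$ from its widest place. The view is therefore the annulus $\{9-w<\|x\|<11+w\}$ with two holes, of angular width $\Theta(h^{1/2})$ and area $\Theta(h^{3/2})$. Rotation about the optical axis gives $\Theta(h^{-1/2})$ views with disjoint holes inside the same annulus. Choosing $h^{3/2}$ of order $\epsilon$ gives
$$N^*(\epsilon,\delta)\ge\frac c\epsilon\ln\frac1\epsilon$$
for small $\epsilon$. For this object, no method improves on the dependence on $\epsilon$ in the VC bound.

## Localization – The Envelope Bound Is Tight

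Let $\log^*x$ be the number of times the exponential must be applied to 1 to reach or exceed $x$. Write
$$\lambda=\ln\tfrac1\delta,\qquad \Lambda=\lambda+d+\ln\log^*\tfrac1\epsilon .$$
We show that $C\,[B(\epsilon/16,\Lambda)+\Lambda]$ features suffice. The argument runs as follows.

- If every method fails, we build a random walk on the views. At each step, the current view is replaced by one that is mistaken for it.
- Since the envelope bound is small, a typical step must gain territory that could not have been predicted.
- Since views have bounded area, most of this territory must later be lost.
- The territory lost in a step is a region that happened to receive no features. Such a region cannot be steered to a prescribed place with little information.
- A finite VC-dimension lets us prescribe the places with little information per step, which is a contradiction.

### Fixing the scale

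Let $C_1$ be a large absolute constant, and let $C_2$ be large in terms of $C_1$. We may assume that $B(\epsilon/16,\Lambda)$ is finite. Put
$$n=C_2\,[B(\epsilon/16,\Lambda)+\Lambda],\qquad s=C_1\Lambda,\qquad \ell_0=\max\{\epsilon n/8,\ C_2\Lambda/4\}.$$
The multiple $\mu$ of area is arbitrary for now. A view is *regular* if $n/4\le\mu(V)\le n$. Let
$$\sigma(V,W)=\max\{\mu(V\setminus W),\mu(W\setminus V)\}.$$
A *window* is an interval $[\ell,\ell^+]$ with $\ell\ge\ell_0$ and $\ell^+=d\exp((\ell/d)^{1/3})$.

**Lemma 3** *If $V,W$ are regular and $\epsilon/2<\rho(V,W)\le1/24$, then $\sigma(V,W)\in[\ell_0,n/24]$. This interval is covered by $\log^*\frac1\epsilon$ windows.*

**Proof:** We have $\rho n/4\le\sigma\le\rho n$, and (2) gives $\rho n\ge C_2\Lambda$. This proves the first claim.

For the second, let $\ell_{i+1}=\ell_i^+$, $y=(\ell_0/d)^{1/3}$ and $z_i=(\ell_i/\ell_0)^{1/3}$. Then $z_0=1$ and $z_{i+1}=e^{yz_i/3}/y\ge e^{z_i}$, because $y$ is large. At $i=\log^*\frac1\epsilon$ we get $\ell_i\ge\ell_0/\epsilon\ge n/8$. $\square$

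### Hypotheses that gain little territory

The next lemma says that a wrong hypothesis is unlikely to be consistent if it stays almost inside a region specified in advance.

**Lemma 4** *Let $V$ be regular, let $A$ have finite mass, and let $\ell\ge\ell_0$. Let $\mathcal W$ consist of the regular views $W$ with*
$$\ell\le\mu(V\setminus W)\le n/24,\qquad \mu(W\setminus(V\cup A))\le2s .$$
*Then $\operatorname{miss}\{V\setminus W:W\in\mathcal W\}\le\exp(4g(\mu(A))-\ell/4)$.*

**Proof:** Group the views $W$ by their representative $W'$ on $A$, and by the value $t\in\{\ell,2\ell,4\ell,\dots\}$ for which $t\le\mu(V\setminus W)<2t$. Fix a nonempty group and put $U=V\cup(A\cap W')$. Its members satisfy
$$\mu(U\setminus W)\le2t+d\le3t,\qquad \mu(W\setminus U)\le2s+d\le3s .$$
So $U$ is a common envelope with $r=12t/n$ and $\eta=12s/n$, both at most $1/2$.

Choose a maximal subset of the group with pairwise distances greater than $\epsilon/16$. Since $\Lambda/\eta=n/(12C_1)>B(\epsilon/16,\Lambda)$, its size $M$ satisfies $(\ln M)/r\le B(\epsilon/16,\Lambda)\le n/C_2$. Hence $M\le e^{12t/C_2}$.

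Each $W$ in the group has a chosen view $W_0$ with $\mu(W\setminus W_0)\le\epsilon n/16\le t/2$. Put $F=V\setminus W_0$. Then $\mu(F)<2t$, and $F\setminus W$ is a subset of $V\setminus W$ of mass at least $t/2$. By Lemma 1(b), the group contributes at most
$$\exp\big(12t/C_2+2g(2t)-t/2\big)\le e^{-t/3},$$
because $t/d\ge C_2/4$. Sum over $t$ and over the representatives. $\square$

### Forwarding sets along a dyadic tree

Let $T$ be a power of two, and let $V_0,\dots,V_T$ be random views taking finitely many values. Write $V_{<j}=(V_0,\dots,V_{j-1})$, and similarly $V_{\le j}$.

A *node* is a dyadic interval $J=[a,b]\subset[0,T]$ with integer endpoints. Nodes of equal length form a *level*. The node $[j-1,j]$ is called *step $j$*. Any other node is *internal*, and its midpoint is denoted by $c$.

A point $x$ *changes* on $J$ if it lies in exactly one of $V_a,V_b$. If $J$ is internal, $x$ then changes on exactly one half of $J$, and in the same direction. Descending in this way leads to a single step, denoted $j(x,J)$.

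Let $Y_j=V_j$ for all $j$, or else $Y_j=X\setminus V_j$ for all $j$. Suppose that each internal node has a *deposit* $D_J\subset Y_c\setminus Y_a$ determined by $V_{\le c}$. We forward each point of $D_J\setminus Y_b$ to the step $j(x,[c,b])$, at which it leaves $Y$. Let $A_j^*\subset Y_{j-1}\setminus Y_j$ be the set of points forwarded to step $j$.

**Lemma 5** *We have $\sum_j\mu(A_j^*)=\sum_J\mu(D_J\setminus Y_b)$. Suppose that this sum has expectation at most $\beta T$, and that so does the total mass of the deposits on each level. Then there are sets $A_j$, determined by $V_{\le T}$, with*
$$\sum_j\mu(A_j\triangle A_j^*)\le3dT,\qquad \sum_jI(A_j;V_j\mid V_{<j})\le CT\,g(\beta).$$

**Proof:** The forwarding is described by the recursion
$$A^*_{[0,T]}=\emptyset,\qquad A^*_{[a,c]}=A^*_J\setminus Y_c,\qquad A^*_{[c,b]}=(A^*_J\cap Y_c)\cup(D_J\setminus Y_b).$$
By induction $A_J^*\subset Y_a\setminus Y_b$, so $A_J^*$ is disjoint from $D_J$. The two halves therefore receive total mass $\mu(A_J^*)+\mu(D_J\setminus Y_b)$. This proves the identity. It also shows that on each level the sets $A_J^*$ have expected total mass at most $\beta T$.

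Define sets $A_J$ by the same recursion, with two changes. Replace $Y_c$ by its representative on $A_J$, and replace $Y_b$ by its representative on $D_J$. (Complements of views are represented by complements of representatives.) The errors $\mu(A\triangle A^*)$ of the two halves add up to at most the error of $J$ plus $3d$. There are fewer than $T$ internal nodes, so the total error on each level is at most $3dT$.

To bound the information, announce the first representative of $J$ at time $a$ and the second at time $c$. At equal times, larger nodes speak first. Each announcement is chosen from a list determined by the views up to that time and by the earlier announcements. Let $\xi_j$ collect the announcements at time $j-1$. Then $A_j$ is a function of $V_{<j}$ and $\xi_{\le j}$.

All announcements are functions of $V_{\le T}$. So, with $H$ denoting entropy,
$$H(V_1,\dots,V_T\mid V_0)=H(\xi_1,V_1,\dots,\xi_T,V_T\mid V_0).$$
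Expanding both sides by the chain rule, as in the conservation law for directed information (Massey and Massey 05), gives
$$\sum_jI(\xi_{\le j};V_j\mid V_{<j})=\sum_jH(\xi_j\mid V_{<j},\xi_{<j})\le4\sum_{J\text{ internal}}\mathbb E\big[g(\mu(A_J))+g(\mu(D_J))\big].$$
There are $T/2^i$ nodes of length $2^i$. Their sets $A_J$, and also their sets $D_J$, have expected total mass at most $(\beta+3d)T$. By concavity, the right side is at most
$$8T\sum_{i\ge1}2^{-i}g\big(2^i(\beta+3d)\big)\le CT\,g(\beta).\qquad\square$$

### Misleading walks

**Definition 3:** A *misleading walk* is a Markov chain $V_0,V_1,\dots$ of regular views, each taking finitely many values, together with numbers $p(V)\in(0,1]$ and a window $[\ell,\ell^+]$, such that for all $j\ge1$:

- (W1) $\Pr[V_j\in\mathcal W\mid V_{j-1}=V]\le\operatorname{miss}\{V\setminus W:W\in\mathcal W\}/p(V)$ for every $\mathcal W\subset\mathcal V$.
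- (W2) $\mathbb E\ln(1/p(V_{j-1}))\le2\Lambda$.
- (W3) Always $\sigma(V_{j-1},V_j)\le\min\{\ell^+,n/24\}$, and $\Pr[\mu(V_{j-1}\setminus V_j)\ge\ell]\ge1/2$.

**Lemma 6** *There is no misleading walk.*

**Proof:** Suppose there is one, and run it for $T\ge n$ steps, with $T$ a power of two. Write $\operatorname{avg}$ for the average over $j=1,\dots,T$.

Let $G_j=V_j\setminus V_{j-1}$ be the territory gained at step $j$. For $x\in G_j$, climb from step $j$ towards the root until a node $[a,b]$ is met on which $x$ does not change. There are three cases.

- $x$ lies in $V_a$ and $V_b$ but not in $V_c$, and $j=j(x,[c,b])$. These *restored* points form the set $R_j$.
- $x$ lies in $V_c$ but in neither $V_a$ nor $V_b$, and $j=j(x,[a,c])$. These *transient* points form the set $Q_j$.
- No such node is met. Then $x\in V_T$ and $j=j(x,[0,T])$. Summed over all $j$, these points have mass at most $n$.

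Conversely, a point and a node showing either of the first two patterns arise in this way from exactly one step.

*Step 1: restored points are predictable.* Apply Lemma 5 to the complements of the views, with $D_J=V_a\setminus V_c$. Then $A_j^*=R_j$, and by (W3) we may take $\beta=\ell^+$. We obtain sets $A_j$ with
$$\operatorname{avg}\mu(A_j\triangle R_j)\le3d,\qquad \operatorname{avg}I(A_j;V_j\mid V_{<j})\le Cg(\ell^+). \tag{3}$$

*Step 2: many gained points are transient.* Define
$$F_j=\{x\in G_j:\ \Pr[x\in A_j\mid V_{\le j}]\le1/2\}.$$
Unlike $A_j$, this set is determined by $V_{\le j}$. We show that it is often large.

Put $\kappa=\lceil\log_2(16\ell^+/d)\rceil$. Let $\bar A_j$ be the union of $\kappa$ independent draws from the conditional law of $A_j$ given $V_{\le j}$. Then
$$\mathbb E\,\mu\big((G_j\setminus F_j)\setminus\bar A_j\big)\le2^{-\kappa}\ell^+\le d/16. \tag{4}$$
The joint entropy of the draws is at most $\kappa H(A_j\mid V_{<j})$ given $V_{<j}$, and exactly $\kappa H(A_j\mid V_{\le j})$ given $V_{\le j}$. Hence $I(\bar A_j;V_j\mid V_{<j})\le\kappa I(A_j;V_j\mid V_{<j})$.

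Let $\mathcal B_j(A)$ be the event that $\mu(V_{j-1}\setminus V_j)\ge\ell$ and $\mu(G_j\setminus A)\le2s$. By (W1), (W3) and Lemma 4, the function
$$\phi=\tfrac\ell4\,\mathbf 1[\mathcal B_j(A)]-4g(\mu(A))-\ln(1/p(V_{j-1}))$$
satisfies $\mathbb E[e^\phi\mid V_{<j}]\le2$ for every fixed $A$. So (1), (3), (W2) and concavity give
$$\tfrac\ell4\operatorname{avg}\Pr[\mathcal B_j(\bar A_j)]\le C\kappa\,g(\ell^+)+4g\big(\kappa(\ell^++3d)\big)+2\Lambda+1 .$$
Both $\kappa$ and $g(\ell^+)/d$ are $O((\ell/d)^{1/3})$. The right side is therefore at most $C'd(\ell/d)^{2/3}+3\Lambda$. This is at most $\ell/64$, because $\ell/d\ge\ell/\Lambda\ge C_2/4$. Thus $\operatorname{avg}\Pr[\mathcal B_j(\bar A_j)]\le1/16$.

Combine this with (W3) and with Markov's inequality in (4). With average probability at least $\frac12-\frac1{16}-\frac1{16}=\frac38$, we have $\mu(F_j)\ge2s-d\ge s$.

Now *mark* a subset $K_j\subset F_j$ of mass $\min\{s,\mu(F_j)\}$, chosen as a function of $V_{\le j}$. By the definition of $F_j$,
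$$\operatorname{avg}\mathbb E\,\mu(K_j\setminus A_j)\ge\tfrac12\operatorname{avg}\mathbb E\,\mu(K_j)\ge3s/16 .$$
A point of $K_j\setminus A_j$ is transient, or lies in $R_j\setminus A_j$, or belongs to the third case. Therefore, for $C_1\ge64$,
$$\operatorname{avg}\mathbb E\,\mu(K_j\cap Q_j)\ge3s/16-3d-n/T\ge s/8. \tag{5}$$

*Step 3: few marked points are transient.* Apply Lemma 5 again, now to the views themselves, with
$$D_J=\{x\in V_c\setminus V_a:\ x\in K_{j(x,[a,c])}\}.$$
These deposits are determined by $V_{\le c}$ and have total mass at most $sT$ on each level. Moreover
$$\sum_J\mu(D_J\setminus V_b)=\sum_j\mu(K_j\cap Q_j)\le sT,$$
so we may take $\beta=s$. The points forwarded to step $j$ lie in $V_{j-1}\setminus V_j$. By (5), the resulting sets $A_j'$ satisfy
$$\operatorname{avg}\mathbb E\,\mu\big((A_j'\cap V_{j-1})\setminus V_j\big)\ge s/8-3d. \tag{6}$$
They also satisfy $\operatorname{avg}\mu(A_j')\le s+3d$ and $\operatorname{avg}I(A_j';V_j\mid V_{<j})\le Cg(s)$.

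For a fixed set $A$, put
$$u=\mu\big((A\cap V_{j-1})\setminus V_j\big)-2g(\mu(A))-\ln(1/p(V_{j-1})).$$
By (W1) and Lemma 1(b), $\Pr[u\ge t\mid V_{<j}]\le e^{-t}$ for $t\ge0$. Hence $\mathbb E[e^{u/2}\mid V_{<j}]\le2$. By (1), the left side of (6) is at most
$$2g(s+3d)+2\Lambda+2Cg(s)+2\ln2 .$$
So $s\le C'(g(s)+\Lambda)$, where $C'$ depends on neither $C_1$ nor $C_2$. The expression $d\ln(e+s/d)$ increases with $d$, and $d\le\Lambda$, so $g(s)\le\Lambda\ln(e+C_1)$. We arrive at $C_1\le C'(\ln(e+C_1)+1)$, which is false for large $C_1$. $\square$

### The number of features

**Theorem 2** *For every framed family of views of VC-dimension at most $d$,*
$$\tfrac14B(2\epsilon,\lambda)\ \le\ N^*(\epsilon,\delta)\ \le\ C\,[B(\epsilon/16,\Lambda)+\Lambda].$$
*In particular, if $\delta\le e^{-d}/\log^*\frac1\epsilon$ and some two views are at a distance in $(\epsilon/16,1/2]$, then*
$$\tfrac14B(2\epsilon,\ln\tfrac1\delta)\ \le\ N^*(\epsilon,\delta)\ \le\ C'B(\epsilon/16,\ln\tfrac1\delta).$$

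**Proof:** The lower bound is Lemma 2. The second statement follows from the first, since then $\Lambda\le2\lambda$ and (2) absorbs the additive term. It remains to show that $N=\lceil3n\rceil$ features suffice.

Since $\mathcal V$ is framed, theorem 1 gives a finite subfamily $\mathcal V_0$ containing a view within distance $\min\{\epsilon/2,\delta/(2N)\}$ of every view. We claim that some method, given a Poisson number of features with mean $n$, has precision $\epsilon/2$ with failure probability at most $\delta/4$ on all of $\mathcal V_0$.

The claim implies the theorem. The Poisson number exceeds $N$ with probability at most $e^{-n}\le\delta/4$. Replacing the true view by its neighbour in $\mathcal V_0$ changes the law of $N$ features by at most $\delta/2$ in total variation.

Suppose the claim is false. The vectors of failure probabilities of all methods form a convex set. A separating hyperplane gives a prior $\pi$ on $\mathcal V_0$ under which every method fails with probability at least $\delta/4$.

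Draw $V$ from $\pi$, draw the features, and draw $W$ from the posterior; this is the Gibbs rule studied in (Haussler et al. 94). The pair $(V,W)$ is exchangeable, $W$ is consistent, and $\Pr[\rho(V,W)>\epsilon/2]\ge\delta/4$. Lemma 1(b), with $F=V$ normalized to have mass $n$, gives
$$\Pr[\text{some consistent }W'\text{ has }E(V,W')>1/24]\le e^{2g(n)-n/24}\le\delta/16. \tag{7}$$
By exchangeability, $\epsilon/2<\rho(V,W)\le1/24$ with probability at least $\delta/8$.

For each integer $i$, call the set of views with area in $[2^i,2^{i+2})$ a *band*. Each view lies in two bands, and two views at distance at most $1/24$ share a band. So there is a band, of prior probability $\pi_0>0$, such that with probability at least $\pi_0\delta/16$ both views lie in it and $\epsilon/2<\rho(V,W)\le1/24$.

Take $\mu=n2^{-i-2}|\cdot|$, which makes the views of this band regular. By Lemma 3 we may further restrict $\sigma(V,W)$ to one window. This leaves an event $\mathcal A$, symmetric in $V$ and $W$, with
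$$\Pr[\mathcal A]\ge\frac{\pi_0\,\delta}{16\log^*(1/\epsilon)} .$$

Consider the stationary Markov chain whose consecutive pairs have the law of $(V,W)$ given $\mathcal A$, and put $p(V)=\Pr[\mathcal A\mid V]$. The features form a Poisson process on $V$ of intensity at least $\mu$, and they miss $V\setminus W$. This gives (W1). Next,
$$\mathbb E[1/p(V)\mid\mathcal A]\le\pi_0/\Pr[\mathcal A]\le16\log^*(1/\epsilon)/\delta\le e^{2\Lambda},$$
so Jensen's inequality gives (W2). Symmetry and the choice of $\mathcal A$ give (W3). The chain is a misleading walk, contrary to Lemma 6. $\square$

For the perspective views of a semi-algebraic 3D object of degree $(k,m)$, we have $d=O(\log km)$ by (Lindenbaum and Ben-David 94). Clipping the views to an image frame does not increase $d$. Theorem 2 therefore determines the number of features for every such object, over any set of poses whose views have area bounded below, once $\delta\le(km)^{-C}/\log^*\frac1\epsilon$.

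## Transformation Groups – Consistency Is Enough

In general, an arbitrary consistent hypothesis can be much worse than the best method. Add the complete ring to the family of rings with tabs. Answering "complete ring" unless a tab is seen needs about $q\ln\frac1\delta$ features. But when the complete ring is the true view, eliminating all other views needs about $q\ln q$. We now show that such a gap cannot occur when the views form one orbit of a group.

Let $N_c(\epsilon,\delta)$ be the least number of features for which the following holds for every true view, with probability at least $1-\delta$: *every* consistent view that is no larger than the true view is within $\epsilon$ of it. This guarantee covers any consistent view of smallest area, that is, any maximum likelihood estimate. For area-preserving transformations it covers all consistent views.

**Theorem 3** *Let $V$ be a nonempty open set of finite volume in a Euclidean space, and let $\Gamma$ be any group of affine maps. If $\mathcal V=\{\gamma V:\gamma\in\Gamma\}$ has VC-dimension at most $d$, then*
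$$N_c(\epsilon,\delta)\le C\Big[\frac\Lambda\lambda\,N^*(\epsilon/32,\delta)+\Lambda\Big].$$
*If $\Gamma$ preserves volume, then also $N_c(\epsilon,\delta)\le C[B(\epsilon/16,\Lambda)+\Lambda]$.*

Recall that $\Lambda/\lambda\le2$ when $\delta\le e^{-d}/\log^*\frac1\epsilon$.

**Proof:** Suppose first that $\Gamma$ preserves volume, and normalize $\mu(V)=n$. Since views are open, the event that some member of a given collection is consistent is an open set of samples. It is therefore a countable union of such events for single views, and its probability is the supremum over finite subcollections.

Assume $N_c(\epsilon,\delta)>\lceil3n\rceil$. By symmetry we may take $V$ as the true view. A Poisson sample of mean $n$ from $V$ then leaves a consistent view at distance greater than $\epsilon$ with probability at least $\delta/2$. By (7) and Lemma 3, there are a window and a finite list of views $W$, each with $\ell\le\sigma(V,W)\le\min\{\ell^+,n/24\}$, such that some listed view is consistent with probability $p\ge\delta/(4\log^*\frac1\epsilon)$.

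Let $\nu$ be the law of the first consistent view in the list, given that there is one. For each view fix an expression $\gamma V$, and step from it to $\gamma W$, with $W$ drawn from $\nu$. Start at $V$. Since $\gamma$ preserves $\mu$, (W1) and (W2) hold with the constant $p$. Lost and gained masses are equal, so (W3) holds. This contradicts Lemma 6 and proves the second bound. The first follows from it, by Lemma 2 and the inequality $B(\cdot,\Lambda)\le(\Lambda/\lambda)B(\cdot,\lambda)$.

For a general group, lift each view $W$ to $\tilde W=W\times(0,1/|W|)$. The lifted views form one orbit of the volume-preserving maps $(x,y)\mapsto(\gamma x,\,y/|\det\gamma|)$, and lifting preserves $\rho$.

The lifted family has VC-dimension at most $d+1$. Indeed, suppose that all subsets of some finite set are lifted traces. The traces containing its highest point show that all subsets of the projection of the other points are traces of $\mathcal V$.

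Lifting does not increase $N^*$, since a method may ignore the last coordinate. It does not decrease $N_c$, since a consistent $W$ with $|W|\le|V|$ lifts to a consistent $\tilde W$. The volume-preserving case now gives the first bound. $\square$

## The Restriction on the Confidence Is Needed

The upper bound in theorem 2 uses $\Lambda$ where the lower bound uses $\lambda$. Neither of the two extra terms in $\Lambda$ can be replaced by one of smaller order.

**Theorem 4** *In each of the following cases there are examples with arbitrarily small $\epsilon$, in which $B(\epsilon',1)\le2/\epsilon$ for all $\epsilon'>0$.*

*(a) The VC-dimension is any given $d$, and $N^*(\epsilon,\frac1{10})\ge d/(16\epsilon)$.*

*(b) The VC-dimension is at most 5, and $N^*(\epsilon,\frac1{10})\ge\frac c\epsilon\ln\log^*\frac1\epsilon$.*

**Proof:** Both families are finite. Their views have a common area $a$ and pairwise distances greater than $2\epsilon$. Under the uniform prior, the posterior is uniform on the consistent views. So every method fails with at least half the probability that a wrong view is consistent. Note also that every envelope has area at most $2a$.

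(a) Let $q$ be a prime, large in terms of $d$, and take one unit cell for each point of $\mathbb F_q^2$. A view is the graph of a polynomial of degree less than $d$, together with a fixed separate region of area $a-q$. The VC-dimension is $d$, and two graphs share fewer than $d$ cells. Put $\epsilon=q/(4a)$.

With at most $d/(16\epsilon)$ features, fewer than $d$ fall on the graph with probability at least $3/4$. In that case a wrong view is consistent. This proves the bound on $N^*$.

Now let $M\ge2$ views share an $(r,\eta)$-envelope $U$. We may assume $\eta<\epsilon$, so $U$ contains three quarters of each graph. Take $u=\min\{M,\lfloor q/(4d)\rfloor\}$ of the graphs. Each has area at least $q/2$ inside $U$ and outside the other $u-1$. Hence $r\ge(u-1)\epsilon$. Also $\ln M\le\min\{M-1,d\ln q\}\le u-1$. So $(\ln M)/r\le1/\epsilon$.

(b) Fix a large integer $L$. Put $h_1=1$, $t_j=h_1+\dots+h_j$ and $h_{j+1}=L^{t_j}+1$. Build a tree whose leaves have height 1 and whose root has height $L+1$, in which a vertex of height $j\ge2$ has $h_j$ children. Each vertex of height $j$ owns a separate block of $h_j$ unit cells. If it has children, its cells are named after them.

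Each leaf defines a view. Start from all cells, delete the blocks on the path from the leaf to the root, and put back the $L$ cells named after vertices of this path. Put $\epsilon=1/(3a)$. The recursion gives $\log^*\frac1\epsilon=O(L)$.

The unions of blocks along such paths form a family of VC-dimension 1, and so do the sets of cells put back. There are thus at most $7^2<2^6$ traces on six points, so the VC-dimension is at most 5.

Take a Poisson sample of mean $a\ln L$. Each cell of the true view is empty independently with probability $1/L$. With probability at least $1-1/e$, one of the $L$ cells put back is empty, say the one named after a vertex $v$ of height $j$.

From each of the $L^{t_j}$ siblings of $v$, fix a path down to a leaf. That leaf is consistent if the $t_j$ cells in the blocks of its path are empty. These events are independent and have probability $L^{-t_j}$ each. So a wrong view is consistent with probability at least $(1-1/e)^2$, and every method fails with probability at least $0.19$. The Poisson sample has more than $\frac12a\ln L$ points with probability tending to 1. Hence $N^*(\epsilon,\frac1{10})\ge\frac12a\ln L$, as required.

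Finally, let $M\ge2$ views share an $(r,\eta)$-envelope $U$. We may assume $\eta<1/(4a)$, so each view has area less than $1/4$ outside $U$. Let the lowest common ancestor of their leaves have height $j+1$, and let $u\ge2$ of its children lead to these leaves. Take one of the views, $V$, whose path passes through the child $v$.

The set $U$ contains three quarters of each of the $u-1$ cells named after the other children, and these cells are outside $V$. It also contains all but $1/4$ of a cell of the block of $v$. Of this block, $V$ contains one cell if $j\ge2$ and none if $j=1$. Therefore $|U\setminus V|\ge(u-1+h_j)/2$, and $r\ge(u-1+h_j)/(4a)$.

On the other hand, $M\le u\,h_1\cdots h_j\le u\,h_j^2$, so $\ln M\le u-1+h_j$. Thus $(\ln M)/r\le4a\le2/\epsilon$. $\square$

## Conclusion

At high confidence, the amount of data needed to localize an object is governed by the number of its views that nearly fill a common envelope. The VC-dimension, and with it the algebraic complexity of the object, only sets the confidence level from which this description holds up to absolute constants. For transformation groups, the simple rule of returning a smallest consistent hypothesis already attains the optimum.

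These results concern information and not running time; for general families the optimal method comes from a minimax argument. We have also kept the assumption that all features are drawn uniformly from the view. Clutter and pose-dependent non-uniform densities remain to be treated.
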